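# The Competitive Ratio of Markovian Decision Processes

Claude

*Autonomous unpublished manuscript*

## Table of Contents

Introduction

1. Stationary flows
2. Competing with all policies

Conclusion

Bibliography

## Introduction

Markovian Decision Processes (MDPs) describe systems that can be steered but not fully controlled. Consider, for example, a plant that runs in one of $n$ configurations. The daily cost of each configuration follows the market and admits no statistical model. The manager may leave the plant alone or pay for an adjustment. The outcome of an adjustment is random, and undoing it may cost far more than making it. How much more must the manager pay than a competitor who knows the whole future of the market?

Even-Dar et al. (2009) introduced MDPs with fixed transitions and arbitrary losses, and compared the learner with the best stationary policy. The thesis of Zimin (2013), which is our starting point, reduces this problem to online linear optimization over the polytope of stationary state-action distributions. Regret against stationary policies is by now well understood. Bounds are known for bandit information (Zimin and Neu (2013); Neu et al. (2014)) and for communicating MDPs (Chandrasekaran and Tewari (2021)). Li and Tsuchiya (2026) and Zhang (2026) give near-optimal bounds for episodic problems with unknown transitions.

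The thesis motivates the stationary class by the claim that it contains an optimal policy. This fails when the losses change. Take one state and two actions whose losses, 0 and 1, are swapped at time $T/2$. Every stationary policy loses $T/2$, while the best policy loses nothing. Dynamic regret bounds (Zhao et al. (2022)) admit changing policies, but their error grows with the horizon and with the amount of change.

We pursue the original aim of competing with the best of *all* policies. Sublinear regret is then impossible, so we ask for the *competitive ratio*, the factor by which the learner's loss exceeds the optimum. As in the example, the learner may stay where it is, and every move has a price.

With deterministic transitions, this is the task system problem of Borodin et al. (1992). When the prices are *symmetric*, they prove that the optimal deterministic ratio is $2n-1$. Coppersmith et al. (1993) obtain the same ratio against adaptive adversaries with a memoryless random walk. Against oblivious adversaries, Bubeck et al. (2021) obtain $\mathcal O(\log^2 n)$.

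Much less is known without symmetry. Borodin et al. (1992) prove an $\mathcal O(n^2)$ bound, and we know of no later improvement against adaptive adversaries. Symmetrizing the prices loses a factor $n$, which gives $\mathcal O(n\log^2n)$ against oblivious ones. Tetali (1999) extends the random walk method to asymmetric prices that arise as hitting times. We know of no work that determines the worst-case ratio when the moves are random.

We show that neither symmetry nor determinism is needed for the ratio $2n-1$. **Every communicating MDP with $n$ states has a memoryless algorithm whose expected loss satisfies**

$$\hat L_T\le(2n-1)(L_T^*+\tau).$$

Here $L_T^*$ is the expected loss of the best policy that knows all the losses in advance, and $\tau$ is the diameter. The algorithm observes losses only in the states it visits. It needs no mixing assumption, and its ratio does not depend on the number of actions.

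The table lists the results for the three usual adversaries, which are defined in Section 2.1.

| Adversary | Symmetric task systems | All task systems, earlier work | All MDPs, this work |
|---|---|---|---|
| Oblivious | $\mathcal O(\log^2n)$ | $\mathcal O(n\log^2n)$ | $2n-1$, optimal in order |
| Adaptive, with a rival | $2n-1$ | $\mathcal O(n^2)$ | $2n-1$, optimal |
| Adaptive, in hindsight | $2n-1$ | $\mathcal O(n^2)$ | $\mathcal O(n\log(n\lvert\mathcal A\rvert))$ |

The last row gives a deterministic $\mathcal O(n\log n)$-competitive algorithm for every task system. We also prove a bound in the protocol of the thesis, with one action per round and bandit information.

The main idea is to follow one stationary policy at a speed proportional to the loss suffered. The policy is a fixed point of a proximal step on the polytope of stationary distributions. It catches up with every other policy at no more than $n-1$ times that policy's price.

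Chapter 1 constructs this policy and proves a geometric lemma. Chapter 2 presents the algorithms, their guarantees and the lower bounds.

# Chapter 1. Stationary flows

This chapter concerns only the transitions and their prices. Losses enter in Chapter 2.

## 1.1 The problem description

**Definition 1.1** (Priced MDP). A priced MDP is a tuple $\langle\mathcal X,\mathcal A,P,c\rangle$. The state space $\mathcal X$ has $n\ge2$ elements, the action space $\mathcal A$ is finite, $P$ is a transition function, and $c:\mathcal X\times\mathcal A\to(0,\infty)$. A *move* from $x$ consists of choosing an action $a$, paying the price $c(x,a)$, and jumping to a state drawn from $P(\cdot|x,a)$.

**Assumption 1.** *The MDP is communicating: every state can be reached from every other with positive probability.*

The *diameter* $\tau$ is the maximum, over pairs $x,y$, of the least expected price of reaching $y$ from $x$. It is finite by Assumption 1. We write

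$$m=n|\mathcal A|,\qquad Pv(x,a)=\sum_yP(y|x,a)v(y),\qquad V=\Big\{v\in\mathbb R^{\mathcal X}:\sum_xv(x)=0\Big\}.$$

The coordinate vectors are $e_x$, and $\mathbf 1$ is their sum.

**Definition 1.2** (Stationary flow). A function $q:\mathcal X\times\mathcal A\to[0,\infty)$ is a stationary flow if, for all $x$,

$$q(x):=\sum_aq(x,a)=\sum_{x',a'}q(x',a')P(x|x',a').\tag{1.1}$$

Its price is $\langle q,c\rangle$. We denote the cone of stationary flows by $\mathcal C$ and set

$$\Delta=\{q\in\mathcal C:\langle q,c\rangle=n-1\}.$$

Up to normalization, $\Delta$ is the decision set of Zimin (2013). It is compact because the prices are positive. It contains a point $u$ with all entries positive, the rescaled stationary distribution of the uniform policy.

Our problem is to find a point of $\Delta$ whose policy can cheaply follow every other policy. We first record some facts about the dual set

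$$K=\{w\in\mathbb R^{\mathcal X}:Pw(x,a)-w(x)\le c(x,a)\text{ for all }x,a\}.$$

**Proposition 1.1.** *Let $w\in K$. If an agent starts in $x$ and stops in $\mathbf y$ after an almost surely finite number of moves, its expected price is at least $\mathbb E[w(\mathbf y)]-w(x)$. In particular, $\max w-\min w\le\tau$.*

*Proof.* The value of $w$ in the current state, minus the price paid so far, is a supermartingale. Stop it after at most $j$ moves and let $j\to\infty$, using bounded convergence for $w$ and monotone convergence for the price. □

The set $K$ is invariant under adding constants. Its section $K\cap V$ is a polytope with at most $m$ facets, and $0$ lies in its interior relative to $V$.

**Proposition 1.2.**

1. *If $\langle g,f\rangle\le\langle g,c\rangle$ for all $g\in\mathcal C$, then there is $\phi\in\mathbb R^{\mathcal X}$ with $f(x,a)+P\phi(x,a)-\phi(x)\le c(x,a)$ for all $x,a$.*
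2. *For $\delta\in V$, put $h(\delta)=\max_{w\in K}\langle w,\delta\rangle$. There is $g\ge0$ with $\langle g,c\rangle=h(\delta)$ and $\sum_{x,a}g(x,a)(P(\cdot|x,a)-e_x)=\delta$.*

*Proof.* The first claim is Farkas' lemma for the cone $\mathcal C$. The second is duality for the linear program that defines $h(\delta)$. □

## 1.2 Hitting distances

The *Laplacian* of a stationary flow $q$ is the matrix $M_q$ given by

$$(M_qv)(x)=\sum_aq(x,a)\big(v(x)-Pv(x,a)\big).$$

Its rows sum to zero, and by (1.1) so do its columns. Thus $M_q$ and $M_q^\top$ map $V$ into itself. By (1.1) again, the symmetric part of $M_q$ is

$$S_q=\frac12\sum_{x,a,y}q(x,a)P(y|x,a)(e_x-e_y)(e_x-e_y)^\top.\tag{1.2}$$

We call $q$ *connected* if the directed graph of transitions carrying positive flow is strongly connected on $\mathcal X$.

**Proposition 1.3.** *A stationary flow $q$ is connected if and only if $M_q$ is invertible on $V$. In that case $S_q$ is positive definite on $V$, and the following maximum principle holds: if $(M_qv)(x)\le0$ for all $x\ne y$, then $\max v=v(y)$.*

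*Proof.* Suppose that $q$ is connected. By (1.2), $\langle v,M_qv\rangle=\langle v,S_qv\rangle$ vanishes only for constant $v$, which gives definiteness and invertibility. If the set of maximizers of $v$ omitted $y$, the inequalities $(M_qv)(x)\le0$ would show that no flow leaves this set. That contradicts connectedness.

If $q$ is not connected, some nonempty proper set has no outflow. By (1.1) it has no inflow either. Its indicator is a nonconstant vector in the kernel of $M_q$. □

For connected $q$, let $G_q$ be the inverse of $M_q$ on $V$, extended by $G_q\mathbf 1=0$.

**Definition 1.3** (Hitting distance). For a connected flow $q$, set

$$D_q(x,y)=G_q(y,y)-G_q(x,y),\qquad d_q(x,a)=\sum_yP(y|x,a)D_q(x,y).$$

By construction,

$$D_q(y,y)=0,\qquad M_qD_q(\cdot,y)=\tfrac1n\mathbf 1-e_y.\tag{1.3}$$

So $nD_q(x,y)$ is the expected time to reach $y$ from $x$ for the continuous-time chain that takes each action at the rate given by $q$.

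**Proposition 1.4.** *We have $D_q\ge0$ and $D_q(x,z)\le D_q(x,y)+D_q(y,z)$.*

*Proof.* Use (1.3) and apply the maximum principle at $y$, first to $-D_q(\cdot,y)$ and then to $D_q(\cdot,z)-D_q(\cdot,y)$. □

The next lemma is a non-reversible form of Foster's theorem on electrical networks. It is known from Fiedler et al. (1985) and Tetali (1999), and we include a proof.

**Lemma 1.1.** *Every connected flow satisfies $\langle q,d_q\rangle\le n-1$.*

*Proof.* By (1.1),

$$\langle q,d_q\rangle=\sum_yq(y)G_q(y,y)-\sum_{x,a,y}q(x,a)P(y|x,a)G_q(x,y)=\operatorname{tr}(M_q^\top G_q).$$

On $V$ we can write $M_q=S_q^{1/2}(I+B)S_q^{1/2}$ with $B$ skew-symmetric. Then $M_q^\top G_q$, restricted to $V$, is similar to $(I-B)(I+B)^{-1}$. This is an orthogonal map of an $(n-1)$-dimensional space, so its trace is at most $n-1$. □

## 1.3 Admissible flows

**Definition 1.4** (Admissible flow). A connected flow $q$ is admissible if

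$$\langle g,d_q\rangle\le\langle g,c\rangle\quad\text{for all }g\in\mathcal C.$$

For $q\in\Delta$, Lemma 1.1 gives this inequality for the single flow $g=q$. We therefore look for a flow $q$ that is itself the worst choice of $g$.

**Theorem 1.1.** *There is an admissible flow of price $n-1$.*

*Proof.* For $\varepsilon\in(0,1)$, let $\Delta_\varepsilon=(1-\varepsilon)\Delta+\varepsilon u$. All its points are connected, so $q\mapsto d_q$ is continuous on it. The proximal step

$$q\mapsto\operatorname*{argmin}_{p\in\Delta_\varepsilon}\Big(-\langle p,d_q\rangle+\tfrac12\|p-q\|_2^2\Big)$$

is a continuous map of $\Delta_\varepsilon$ into itself. By Brouwer's theorem it has a fixed point $q_\varepsilon$. The first-order optimality condition and Lemma 1.1 give

$$\langle p,d_{q_\varepsilon}\rangle\le\langle q_\varepsilon,d_{q_\varepsilon}\rangle\le n-1\quad\text{for all }p\in\Delta_\varepsilon.\tag{1.4}$$

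It remains to let $\varepsilon\to0$ without losing connectedness. Take $p=u$ in (1.4). Since $u$ is positive and $D_{q_\varepsilon}\ge0$, this bounds $D_{q_\varepsilon}(x,y)$ uniformly in $\varepsilon$ whenever $P(y|x,a)>0$ for some $a$. Assumption 1 and the triangle inequality extend the bound to all pairs.

Along a subsequence, $q_\varepsilon$ therefore converges to some $q\in\Delta$, and $D_{q_\varepsilon}$ converges too. In the limit, (1.3) shows that the range of $M_q$ contains every vector $\frac1n\mathbf 1-e_y$. These vectors span $V$, so $q$ is connected and $d_{q_\varepsilon}\to d_q$.

Finally, fix $g\in\Delta$ and take $p=(1-\varepsilon)g+\varepsilon u$ in (1.4). The limit is $\langle g,d_q\rangle\le n-1=\langle g,c\rangle$. Scaling extends this to $\mathcal C$. □

Coppersmith et al. (1993) prove the following statement for symmetric prices.

**Corollary 1.1.** *Suppose that a move can lead deterministically from any $x$ to any $y\ne x$, at an arbitrary price $c(x,y)>0$. There is a Markov chain whose expected prices $E(x,y)$ of reaching $y$ from $x$ satisfy*

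$$\sum_iE(x_i,x_{i+1})\le(n-1)\sum_ic(x_i,x_{i+1})$$

*along every closed walk.*

*Proof.* Take $q$ from Theorem 1.1 and the policy $q(x,a)/q(x)$. Put $c_q(x)=\sum_aq(x,a)c(x,a)$ and $v=G_qc_q$. The functions $E(\cdot,y)$ and $(n-1)D_q(\cdot,y)+v-v(y)$ both vanish at $y$, and their images under $M_q$ both equal $c_q$ away from $y$. By the maximum principle the two functions coincide.

The terms in $v$ cancel along a closed walk. The edge counts of the walk form a stationary flow, so admissibility gives the claim. □

## 1.4 Computing the flows

Theorem 1.1 is not constructive, but a convex program gives an admissible flow of twice the price. The objective is that of optimal design (Kiefer and Wolfowitz (1960)), which also underlies the construction of Coppersmith et al. (1993). Determinants and inverses are taken on $V$.

**Proposition 1.5.** *If $\bar q$ minimizes $-\ln\det S_q$ over $\Delta$, then $2\bar q$ is admissible.*

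*Proof.* Let $q$ be connected, $b=e_x-e_y$ and $v=G_qb$. Then

$$D_q(x,y)+D_q(y,x)=\langle b,v\rangle=\langle v,S_qv\rangle.$$

The Cauchy–Schwarz inequality gives $\langle b,v\rangle^2\le\langle b,S_q^{-1}b\rangle\langle v,S_qv\rangle$. Hence $D_q(x,y)\le\langle b,S_q^{-1}b\rangle$, and

$$d_q\le2\rho_q,\quad\text{where}\quad\rho_q(x,a)=\frac12\sum_yP(y|x,a)\big\langle e_x-e_y,S_q^{-1}(e_x-e_y)\big\rangle.\tag{1.5}$$

The objective is finite at $u$, so $\bar q$ is connected. By (1.2) and first-order optimality,

$$\langle g,\rho_{\bar q}\rangle=\operatorname{tr}(S_{\bar q}^{-1}S_g)\le n-1\quad\text{for all }g\in\Delta.\tag{1.6}$$

The claim follows from $d_{2\bar q}=d_{\bar q}/2\le\rho_{\bar q}$. □

If a random flow is acceptable, the O-REPS algorithm of Zimin (2013) nearly recovers the price $n-1$. We use its standard guarantee. On a closed convex subset of the simplex in $\mathbb R^m$ that contains a positive point, its regret over $J$ linear losses in $[0,1]^m$ is at most $2\sqrt{J\ln m}$.

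**Proposition 1.6.** *Let $\varepsilon\in(0,1)$ and $J=\lceil16\varepsilon^{-4}\ln m\rceil$. Given $\bar q$, a run of $J$ steps of O-REPS yields connected flows $q_1,\dots,q_J$ of price $(1+\varepsilon)(n-1)$ such that*

$$\frac1J\sum_j\langle g,d_{q_j}\rangle\le(1+\varepsilon)\langle g,c\rangle\quad\text{for all }g\in\mathcal C.$$

*Proof.* By (1.6) and Proposition 1.2, there is $\tilde c=c-P\phi+\phi\ge\rho_{\bar q}$. It gives every stationary flow the same price as $c$. It is also positive: $\tilde c(x,a)=c(x,a)$ if $P(x|x,a)=1$, and $\rho_{\bar q}(x,a)>0$ otherwise. The entrywise map $g\mapsto g\tilde c/(n-1)$ thus embeds $\Delta$ in the simplex.

Run O-REPS on the image. When it chooses the image of $g_j$, set $q_j=g_j+\varepsilon\bar q$ and give it the loss vector $1-\varepsilon d_{q_j}/(2\tilde c)$. Since $S_{q_j}\succeq\varepsilon S_{\bar q}$, (1.5) shows that this vector lies in $[0,1]^m$. The regret bound gives, for $g\in\Delta$,

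$$\frac1J\sum_j\langle g-g_j,d_{q_j}\rangle\le\frac{4(n-1)}{\varepsilon}\sqrt{\frac{\ln m}{J}}\le\varepsilon(n-1).$$

Finally, $\langle g_j,d_{q_j}\rangle\le\langle q_j,d_{q_j}\rangle\le n-1$ by Lemma 1.1. □

## 1.5 Densities on polytopes

Section 2.4 needs a density on $K\cap V$ whose gradient is cheap in the sense of Proposition 1.2. The uniform density is unsuitable, because its gradient at a facet corresponds to making a move backwards. We use a reflected and shrunken copy of the polytope instead, most of which lies inside the original.

We rely on two classical facts (Schneider (2014)). A convex body $Q\subset\mathbb R^k$ with centroid $0$ satisfies $-Q\subseteq kQ$. By the Brunn–Minkowski inequality, the volume of $\{w\in Q:f(w)\ge t\}$ is log-concave in $t$ for every affine $f$.

**Lemma 1.2.** *Let $Q\subset\mathbb R^k$ be a polytope with nonempty interior and at most $m$ facets, and let $h(\delta)=\max_{w\in Q}\langle w,\delta\rangle$. For every $\Gamma>k(1+2\ln(2km))$ there is a smooth probability density $\nu$, compactly supported in the interior of $Q$, such that*

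$$\int h(\nabla\nu(w))\,dw<\Gamma.$$

*Proof.* Since $\int\nabla\nu=0$, translating $Q$ and $\nu$ together does not change the integral. We may therefore assume that the centroid is $0$ and write

$$Q=\{w:N(w)\le1\},\qquad N(w)=\max_{i\le m}\langle\alpha_i,w\rangle.$$

Then $h(\alpha_i)\le1$ and $h(-\alpha_i)\le k$.

First we prove a tail bound for a uniform point $\mathbf w$ of $Q$. The function $F(t)=\mathbb P[1-\langle\alpha_i,\mathbf w\rangle\ge t]$ is log-concave, with $F(0)=1$ and $\int_0^\infty F=1$. If $F(t)=e^{-z}$, then

$$1\ge\int_0^te^{-zs/t}\,ds\ge\frac{t}{1+z}.$$

Thus $F(t)\le e^{1-t}$, and a union bound gives

$$\mathbb P[N(-\mathbf w)\ge s]\le me^{-s}.\tag{1.7}$$

Next, put $\lambda=2\ln(2km)$ and define

$$U(w)=\max\{\lambda N(-w),N(w)\},\qquad Z=\{U\le1\}\subseteq Q,\qquad\mathcal B=\{w:N(w)>\lambda N(-w)\}.$$

Almost everywhere outside the cone $\mathcal B$ we have $-\nabla U=\lambda\alpha_i$ for some $i$, so $h(-\nabla U)\le\lambda$. Almost everywhere inside it we have $-\nabla U=-\alpha_i$, so $h(-\nabla U)\le k$.

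Let $p$ be the fraction of the volume of $Z$ that lies in $\mathcal B$. The body $-Q/\lambda$ contains $Z$ and agrees with it outside $\mathcal B$. Hence

$$p\le\mathbb P[N(-\mathbf w)>\lambda N(\mathbf w)].$$

This event depends only on the direction of $\mathbf w$. The direction is independent of $N(\mathbf w)$, and $\mathbb P[N(\mathbf w)\ge\frac12]\ge\frac12$. So (1.7) gives $p\le2me^{-\lambda/2}=1/k$. The average of $h(-\nabla U)$ over $Z$ is therefore at most $\lambda+1$.

Now take $f=\max\{1-U^j,0\}$ for a positive integer $j$. For a uniform point of $Z$, the value of $U$ is independent of the direction, and its $j$-th moment is $k/(k+j)$. Since $\nabla U$ depends only on the direction,

$$\int f=\frac{j}{k+j}\operatorname{vol}Z,\qquad\int h(\nabla f)\le\frac{jk}{k+j-1}(\lambda+1)\operatorname{vol}Z.$$

For large $j$, the second integral divided by the first is less than $\Gamma$. It remains so after a slight contraction of $f$ towards $0$. Finally, convolve with a smooth kernel of small support and normalize. Convolution does not increase $\int h(\nabla f)$, because $h$ is convex. □

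# Chapter 2. Competing with all policies

We now add arbitrary losses and turn the flows of Chapter 1 into online algorithms.

## 2.1 The problem description

The interaction is shown in Figure 2.1. The learner knows the priced MDP. We write $\hat L_T$ for its expected total loss, prices included.

> **Parameters:** priced MDP, initial state $x_0$.
> **for** $t=1$ **to** $T$:
> 1. The environment chooses $\ell_t:\mathcal X\to[0,\infty)$.
> 2. The learner makes any finite number of moves, possibly none, and pays their prices. It sees all of $\ell_t$ (full information), or only the value in the state it currently occupies (local information).
> 3. The learner stops in a state $\mathbf x_t$ and pays $\ell_t(\mathbf x_t)$.
>
> Figure 2.1: Online learning in a priced MDP

For a fixed loss sequence, let $L_T^*$ be the infimum of the expected total loss over all policies. These policies may depend on time, on their own history and on the whole loss sequence. They do not know the outcomes of their future moves.

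**Definition 2.1** (Competitive ratio). An algorithm is $r$-competitive against a benchmark $L_T$ if $\hat L_T\le rL_T+C$, where $C$ depends neither on $T$ nor on the environment.

Following Ben-David et al. (1994), we consider three adversaries.

- *Oblivious.* The losses are fixed in advance, and the benchmark is $L_T^*$.
- *Adaptive, with a rival.* The environment controls a second agent, which starts in $x_0$, obeys the same rules and plays each round before the learner. The function $\ell_t$ and the rival's decisions may depend on the past of both agents. The benchmark is the rival's expected total loss $L_T^{\rm riv}$.
- *Adaptive, in hindsight.* The function $\ell_t$ may depend on the learner's past. The benchmark is $\mathbb E[L_T^*]$, with $L_T^*$ evaluated on the realized sequence.

A guarantee against either adaptive adversary implies the same guarantee against the oblivious one.

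## 2.2 A memoryless algorithm

Fix an admissible flow $q$ and put

$$\pi(a|x)=\frac{q(x,a)}{q(x)},\qquad\Lambda=n+\langle q,c\rangle.$$

> **Algorithm 1:** Loss-driven stationary policy
> **Parameters:** flow $q$
> **for** $t=1,\dots,T$, **repeat** until the round ends:
> 1. Observe $\ell_t(x)$ in the current state $x$.
> 2. With probability $1/(1+q(x)\ell_t(x))$, stop and end the round.
> 3. Otherwise make a move with an action drawn from $\pi(\cdot|x)$.

The analysis uses a potential that depends on the learner's state $x$ and the rival's state $y$. By Proposition 1.2, there is $\phi$ with $d_q+P\phi-\phi\le c$. Put

$$b(x)=1+\sum_aq(x,a)c(x,a),\qquad\Psi(x,y)=(G_qb)(x)+\Lambda D_q(x,y)+\Lambda\phi(y).$$

**Lemma 2.1.** *For all states $x,y$ and actions $a'$,*

$$\sum_aq(x,a)\Big(c(x,a)+\sum_{x'}P(x'|x,a)\Psi(x',y)-\Psi(x,y)\Big)=\Lambda\,\mathbb I[x=y]-1,\tag{2.1}$$

$$\sum_{y'}P(y'|y,a')\Psi(x,y')-\Psi(x,y)\le\Lambda c(y,a'),\tag{2.2}$$

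$$\Psi(x_0,x_0)-\Psi(x,y)\le\Lambda\tau.\tag{2.3}$$

*Proof.* The entries of $b$ sum to $\Lambda$, so $M_qG_qb=b-\frac\Lambda n\mathbf 1$. Together with (1.3), this gives $M_q\Psi(\cdot,y)=b-\Lambda e_y$, which is (2.1).

By the triangle inequality, the left side of (2.2) is at most $\Lambda\big(d_q(y,a')+P\phi(y,a')-\phi(y)\big)$. The choice of $\phi$ proves (2.2).

Since $M_q\Psi(\cdot,x_0)\ge0$ away from $x_0$, the maximum principle gives $\Psi(x_0,x_0)\le\Psi(x,x_0)$. By (2.2), $\Psi(x,\cdot)/\Lambda\in K$. Proposition 1.1 then gives $\Psi(x,x_0)-\Psi(x,y)\le\Lambda\tau$, and (2.3) follows. □

We can now prove the main result.

**Theorem 2.1.** *Run with an admissible flow $q$, Algorithm 1 satisfies*

$$\hat L_T\le(n+\langle q,c\rangle)(L_T^{\rm riv}+\tau)$$

*against every adaptive adversary with a rival. In particular, it is $(2n-1)$-competitive with the flow of Theorem 1.1, and $(3n-2)$-competitive with the flow of Proposition 1.5.*

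*Proof.* Condition on the history before round $t$ and on $\ell_t$. The rival plays first. By (2.2) and Proposition 1.1, its moves increase $\Psi$ in expectation by at most $\Lambda$ times their expected price.

Condition also on the rival's moves, and let $y$ be the state where it stops. Consider one decision of the learner in a state $x$. It takes action $a$ with probability $\ell_t(x)q(x,a)/(1+q(x)\ell_t(x))$. By (2.1), the expected payment plus the expected change of $\Psi$ is

$$\frac{\ell_t(x)+\ell_t(x)(\Lambda\,\mathbb I[x=y]-1)}{1+q(x)\ell_t(x)}=\Lambda\ell_t(y)\,\frac{\mathbb I[x=y]}{1+q(x)\ell_t(x)}.$$

The last fraction is the probability that this decision ends the round in $y$.

Given $\ell_t$, the stopping probabilities are bounded away from zero, so the expected number of decisions is finite. Summing over the decisions, the learner's expected payment plus the expected change of $\Psi$ is

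$$\Lambda\ell_t(y)\,\mathbb P[\mathbf x_t=y]\le\Lambda\ell_t(y).$$

Over the whole round, the learner's expected loss plus the expected change of $\Psi$ is thus at most $\Lambda$ times the rival's expected loss. Sum over $t$ and apply (2.3). □

**Corollary 2.1.** *Choose one of the flows of Proposition 1.6 uniformly at random, and run Algorithm 1 with it. This is $(1+\varepsilon)^2(2n-1)$-competitive against an oblivious adversary.*

*Proof.* For each $q_j$, use the potential with $\phi=0$. Then (2.1) holds, and (2.2) holds with $d_{q_j}$ in place of $c$. Up to a constant, the preceding proof bounds the learner's loss by $\Lambda\le(1+\varepsilon)(2n-1)$ times the loss of any fixed rival whose moves are priced by $d_{q_j}$.

Average over $j$. By Propositions 1.6 and 1.2, there is $\phi'$ with

$$\frac1J\sum_jd_{q_j}+P\phi'-\phi'\le(1+\varepsilon)c.$$

The terms in $\phi'$ telescope in expectation along the rival's path. □

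## 2.3 One action per round with bandit information

Figure 2.1 lets the learner see a loss before accepting it, and make several moves in one round. Neither is essential.

Consider the bandit protocol of Zimin (2013). Arbitrary losses $\ell_t(x,a)\in[0,1]$ are fixed in advance. In each round the learner takes one action and only then observes the loss of that action. We assume that, besides the actions in $\mathcal A$, there is an action "rest" that keeps the state unchanged. Its loss is arbitrary as well.

Take $q$ from Theorem 1.1 for the prices $c\equiv1$, so that $\Lambda=2n-1$. The algorithm keeps one bit of memory, its mode.

> **Algorithm 2:** Loss-driven stationary policy for bandit information
> **Parameters:** flow $q$
> At the start, and after every action other than rest, choose the mode anew. In state $x$ it is *resting* with probability $1/(1+q(x))$ and *moving* otherwise.
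> **for** $t=1,\dots,T$:
> 1. If moving, take an action drawn from $\pi(\cdot|x)$.
> 2. If resting, rest and observe the loss $\ell$. Switch to moving for the next round with probability $\ell\,q(x)/(1+q(x))$.

For a policy $\sigma$, let $L_T^{\rm rest}(\sigma)$ be its expected loss in the rounds in which it rests. Let $N_T(\sigma)$ be the expected number of its other rounds.

**Theorem 2.2.** *For every policy $\sigma$, which may depend on time and history, Algorithm 2 satisfies*

$$\hat L_T\le(2n-1)\big(L_T^{\rm rest}(\sigma)+2N_T(\sigma)+\tau+1\big).$$

*In particular, if every action other than rest has loss 1, the algorithm is $(4n-2)$-competitive.*

*Proof.* Run $\sigma$ alongside the learner with independent transitions, and let $y$ denote its state. Put $\chi(x,y)=\Lambda\,\mathbb I[x=y]-1$ and assign to the two modes the potentials

$$\Psi^{\rm r}=\Psi-\chi,\qquad\Psi^{\rm m}(x,y)=\Psi(x,y)+\frac{\chi(x,y)}{q(x)}.$$

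A freshly chosen mode has expected potential $\Psi(x,y)$. By (2.1),

$$\Psi^{\rm m}(x,y)=1+\sum_{a,x'}\pi(a|x)P(x'|x,a)\Psi(x',y).\tag{2.4}$$

Call the expected loss plus the expected change of potential the *amortized loss*. For fixed $y$, (2.4) shows that a moving round has amortized loss at most zero. A resting round with loss $\ell$ has amortized loss

$$\ell+\frac{\ell\,q(x)}{1+q(x)}(\Psi^{\rm m}-\Psi^{\rm r})=\ell+\ell\chi=\Lambda\ell\,\mathbb I[x=y].$$

So if $\sigma$ rests, the amortized loss of the round is at most $\Lambda\ell_t(y,{\rm rest})$.

Suppose instead that $\sigma$ takes another action and arrives in $\mathbf y'$. We replace $y$ by $\mathbf y'$ first and then let the learner act. By (2.2) and (2.4), the replacement increases $\Psi^{\rm m}$ in expectation by at most $\Lambda$. It increases $\Psi^{\rm r}$ in expectation by at most $2\Lambda-\Lambda\mathbb P[\mathbf y'=x]$, and a resting learner then adds at most $\Lambda\mathbb P[\mathbf y'=x]$. In either mode, the round contributes at most $2\Lambda$.

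The expected initial potential is $\Psi(x_0,x_0)$, and both potentials are at least $\min\Psi-\Lambda$. Summing over the rounds and using (2.3) completes the proof. □

## 2.4 The best policy in hindsight

We return to Figure 2.1. A policy chosen in hindsight can exploit the states that the learner's random walk happens to neglect. To prevent this, the next algorithm maintains a certificate that every policy has a large loss.

**Proposition 2.1.** *Let $w_0,\dots,w_T\in K$ satisfy $w_t\le w_{t-1}+\ell_t$ entrywise. Then*

$$L_T^*\ge\frac1n\sum_x\big(w_T(x)-w_0(x)\big)-2\tau.$$

*Proof.* Fix the loss sequence, and let a policy stop in $\mathbf y_t$ in round $t$, with $\mathbf y_0=x_0$. By Proposition 1.1, its expected price in round $t$ is at least $\mathbb E[w_{t-1}(\mathbf y_t)-w_{t-1}(\mathbf y_{t-1})]$. It also pays $\ell_t(\mathbf y_t)\ge w_t(\mathbf y_t)-w_{t-1}(\mathbf y_t)$.

The sum telescopes to $\mathbb E[w_T(\mathbf y_T)]-w_0(x_0)$. Every entry of a vector in $K$ is within $\tau$ of the mean of the entries. □

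For $\varepsilon>0$, define a *lifted MDP* with states $(x,w)$, where $x\in\mathcal X$ and $w\in K\cap\varepsilon\mathbb Z^{\mathcal X}$. Vectors that differ by a constant are identified, so the state space is finite. There are two kinds of actions.

- A *move* acts on $x$ as before and leaves $w$ unchanged.
- A *raise* has price zero and replaces $w$ by $w+\varepsilon e_x$. It is allowed only if the result lies in $K$.

We need a stationary flow of the lifted MDP that pays little per raise. Its construction borrows the lifting idea of event-chain Monte Carlo (Bernard et al. (2009)). Averaging over a dual body is also the idea behind the functional Steiner point of Sellke (2020). Put

$$r=2n\ln(6n^2|\mathcal A|),\qquad\Gamma=r-n.$$

**Lemma 2.2.** *For some $\varepsilon>0$, the lifted MDP has a deterministic stationary policy with a recurrent class $\mathcal R$ on which the stationary frequency of raises is positive and the stationary price per raise is at most $\varepsilon\Gamma/n$.*

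*Proof.* Since $2\ln3>2$, we have $\Gamma>(n-1)(1+2\ln(2(n-1)m))$. Apply Lemma 1.2 to $K\cap V$. Extend the density $\nu$ to $\mathbb R^{\mathcal X}$ so that it is invariant under adding constants.

Number the states $1,\dots,n$ and define

$$\nu_x(w)=\nu\big(w+\varepsilon(e_1+\dots+e_x)\big),\qquad\nu_0=\nu_n=\nu.$$

Give the raise at $(x,w)$ the flow $\nu_x(w)$. The support of $\nu$ has positive distance from the boundary of $K$. So for small $\varepsilon$, every raise with positive flow starts and ends in $K$.

The flow that enters $(x,w)$ through a raise is $\nu_x(w-\varepsilon e_x)=\nu_{x-1}(w)$. To balance the flow, the moves at $w$ must supply the net inflow

$$\delta_w(x)=\nu_x(w)-\nu_{x-1}(w).$$

These numbers sum to zero. By Proposition 1.2, moves of total price $h(\delta_w)$ supply them. We obtain a stationary flow of the lifted MDP.

As $\varepsilon\to0$, we have $\delta_w/\varepsilon\to\nabla\nu(w)$ uniformly. The classes $w$ project onto a lattice in $V$ whose mesh tends to zero. By convergence of Riemann sums,

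$$\frac{\text{total price}}{\varepsilon\cdot\text{total raise flow}}=\frac{\sum_wh(\delta_w/\varepsilon)}{n\sum_w\nu(w)}\longrightarrow\frac1n\int_Vh(\nabla\nu)<\frac\Gamma n.$$

Fix $\varepsilon$ for which this ratio is less than $\Gamma/n$.

Every stationary flow is a sum of stationary flows of deterministic policies on single recurrent classes. To see this, choose an action with positive flow in each state that has one. These states form a closed set, so the chosen policy has a recurrent class. Subtract the largest possible multiple of its stationary flow, and repeat with a smaller support.

At least one summand has price at most $\varepsilon\Gamma/n$ times its raise flow. Its raise flow is positive, because all moves have positive prices. □

The algorithm follows this policy, and performs a raise only after it has seen enough loss to justify it.

> **Algorithm 3:** Certified traversal
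> **Parameters:** $\varepsilon$, the policy and the class $\mathcal R$ of Lemma 2.2
> At the start of round 1, choose $(x,w)\in\mathcal R$, travel to $x$ at least expected price, and set $\beta=0$.
> **for** $t=1,\dots,T$, set $z=\ell_t$ and **repeat** until the round ends:
> 1. If the policy prescribes a move at $(x,w)$, make it.
> 2. Else, if $\beta+z(x)\ge\varepsilon$, subtract $\varepsilon-\beta$ from $z(x)$, set $\beta=0$, and raise.
> 3. Else add $z(x)$ to $\beta$, stop and end the round.

An entry of $z$ is needed only when its state is visited, so local information suffices. Each round has finitely many raises, and raises recur in $\mathcal R$. Each round therefore ends almost surely.

**Theorem 2.3.** *Algorithm 3 uses no randomness of its own, and against every adaptive adversary it satisfies*

$$\hat L_T\le2n\ln(6n^2|\mathcal A|)\,\mathbb E[L_T^*]+C,$$

*where $C$ depends only on the priced MDP.*

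*Proof.* Let $\mathbf N$ be the number of raises in $T$ rounds. In the analysis we keep $w$ as an actual vector, without identifying its translates. Let $w_0$ be its initial value, and let $w_t=w+\beta e_x$ at the end of round $t$.

A round ends only where the policy prescribes a raise, and $0\le\beta<\varepsilon$. So $w_t\in K$ by convexity. In round $t$, each coordinate of $w+\beta e_x$ grows by the amount taken from the corresponding entry of $z$. Hence

$$0\le w_t-w_{t-1}\le\ell_t,$$

with equality on the right in the state $\mathbf x_t$. This has two consequences on every sample path:

$$\sum_t\ell_t(\mathbf x_t)\le\varepsilon(\mathbf N+1),\qquad\varepsilon\mathbf N\le n(L_T^*+2\tau).\tag{2.5}$$

The second follows from Proposition 2.1.

It remains to bound the prices. Define a function $s$ on $\mathcal R$ as the price of the prescribed move, or as $-\varepsilon\Gamma/n$ where a raise is prescribed. By Lemma 2.2 its stationary mean $\bar s$ is at most zero. The chain on $\mathcal R$ is finite and irreducible. So the Poisson equation

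$$s+P_{\mathcal R}\Phi-\Phi=\bar s$$

has a solution $\Phi$, where $P_{\mathcal R}$ is the transition matrix of the chain.

The accumulated values of $s$, plus the current value of $\Phi$, form a supermartingale. This remains true under an adaptive environment, whose losses affect only how the steps of the chain are divided into rounds. Stop the supermartingale at the end of round $T$, truncating as in Proposition 1.1. Including the initial journey, the expected price is at most

$$\tau+\frac{\varepsilon\Gamma}{n}\mathbb E[\mathbf N]+\max\Phi-\min\Phi.$$

Together with (2.5), this gives $\hat L_T\le(n+\Gamma)\mathbb E[L_T^*]+C$. □

A task system is a priced MDP with deterministic transitions and $n-1$ actions.

**Corollary 2.2.** *Every task system with $n$ states and positive, possibly asymmetric, prices has a deterministic $2n\ln(6n^3)$-competitive algorithm.*

## 2.5 Lower bounds

The first lower bound is classical (Borodin et al. (1992); Coppersmith et al. (1993)). We include the standard averaging proof.

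**Proposition 2.2.** *For every $n\ge2$, there is a priced MDP in which no algorithm has a ratio below $2n-1$ against either adaptive adversary, even with full information.*

*Proof.* Let a move lead deterministically to any chosen state at price 1. Fix $\varepsilon\in(0,1)$ and let $\ell_t=\varepsilon e_{\mathbf x_{t-1}}$.

Maintain $2n-1$ rivals so that, in round $t$, one stops in $\mathbf x_{t-1}$ and two stop in each other state. The first arrangement costs at most $2n$. After that, one rival moves for each round in which the learner changed its state.

If there are $\mathbf N$ such rounds, the rivals together pay at most $2n+\varepsilon T+\mathbf N$. The learner pays at least $\varepsilon(T-\mathbf N)+\mathbf N$. Some rival therefore has expected loss at most

$$\frac{2n+(1+\varepsilon)\hat L_T}{2n-1}.$$

Since $\hat L_T\ge\varepsilon T$, the ratio is at least $(2n-1)/(1+\varepsilon)$. With deterministic transitions, $L_T^*$ is at most the loss of any rival, so the bound also holds in hindsight. □

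For symmetric prices, an oblivious adversary allows a polylogarithmic ratio. This is false for general MDPs.

**Proposition 2.3.** *For every even $n\ge4$, there is a priced MDP with two actions in which no algorithm has a ratio below $n/4$ against an oblivious adversary, even with full information. The same holds in the protocol of Section 2.3, with loss 1 for every action other than rest.*

*Proof.* Let $k=n/2$ and $\mathcal X=\mathbb Z_k\times\{0,1\}$. Action $a\in\{0,1\}$ leads from $(i,j)$ to $(i+1,a)$ at price 1. Start in $(0,0)$, and draw independent fair bits $\xi_1,\xi_2,\dots$

Phase $i$ has two rounds. In the first, the loss is zero in $(i,0)$ and $(i,1)$. In the second, it is zero only in $(i,\xi_i)$. All other losses equal $k$. A policy that knows the bits pays 1 per phase.

In the first round, the learner either pays $k$ or stops in a state $(i,j)$ chosen independently of $\xi_i$. If $j\ne\xi_i$, then in the second round it pays the loss $k$ or makes at least $k$ moves. Its expected loss per phase is thus at least $k/2$. For each horizon, some fixed sequence of bits does at least as well for the adversary.

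For the protocol of Section 2.3, divide each loss function by $k$ and use it as the loss of resting for $k$ consecutive rounds. If the learner has no free round in the first half of a phase, it pays $k$. Otherwise its last free round in that half is in the wrong state with probability $1/2$. In that case at least $k$ rounds of loss 1 follow within the phase. □

Combining these bounds with Theorem 2.1 gives the worst-case ratio.

**Corollary 2.3.** *Over all communicating priced MDPs with $n$ states, the optimal competitive ratio is exactly $2n-1$ against an adaptive adversary with a rival, and $\Theta(n)$ against an oblivious adversary.*

# Conclusion

We compared a learner in an MDP with the best of all policies, under arbitrarily changing losses. When staying is possible and moves have a price, random and asymmetric transitions allow the same ratio $2n-1$ as a metric space. A single stationary policy attains it, provided that it runs at a speed proportional to the observed loss.

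We also obtained a linear ratio with bandit information and one action per round. Against the best policy in hindsight we obtained $\mathcal O(n\log(n|\mathcal A|))$, which improves the deterministic bound for general task systems from $\mathcal O(n^2)$ to $\mathcal O(n\log n)$.

Several gaps remain. We do not know whether the logarithm in Theorem 2.3 is necessary, and the lifted MDP used there can be exponentially large. The ratio $2n-1$ against an adaptive adversary rests on a fixed point theorem, and our convex program gives only $3n-2$. The exact constant against an oblivious adversary is also open.
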